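\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\PU}{\mathcal P_U}
\newcommand{\Z}{\mathcal Z}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}

\title{The ergodic Hamilton--Jacobi--Bellman equation for the optimal control of the Kushner--Stratonovich equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
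We solve the ergodic Hamilton--Jacobi--Bellman (HJB) equation associated with the controlled Kushner--Stratonovich equation. The coefficients are Lipschitz, the diffusion coefficients are bounded, the noise independent of the observation noise is uniformly nondegenerate, and the control set is compact. The observation function may be unbounded, the correlated noise may depend on the state, every coefficient may be controlled, and the cost may be nonlinear in the filter. We treat two classes of systems. The first satisfies a Lyapunov condition under every control. The second consists of detectable, stabilizable systems with coercive cost whose state grows at most linearly in time; here some controls may make the signal transient. In both classes we prove a H\"older estimate for the discounted value functions that is independent of the discount rate and needs no smallness assumption. It yields a continuous solution of the ergodic equation and an observation-adapted control that is optimal in the long run. In the first class we also prove that the vanishing discount limit exists without passing to subsequences. If, in addition, one uncontrolled and uncorrelated observation channel has a strict global maximum, then the solution in the dynamic programming sense is unique up to a constant and gives the large-time expansion of the finite-horizon value.
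\end{abstract}

\section{Introduction}

\subsection{Main result}

Wan and Xiong \cite{WX} study the discounted HJB equation for the control of the Kushner--Stratonovich (K-S) equation, with a nonzero observation function and state-dependent correlated noise. We ask what becomes of this problem when the discount is removed. The equation to be solved is then
\begin{equation}\label{HJB}
\Lambda=\inf_{\gamma\in\Gamma}\big\{L(\mu,\gamma)+\mathscr A^\gamma w(\mu)\big\},
\end{equation}
for a number $\Lambda$ and a function $w$ of a probability measure $\mu$ on $\R^d$. The operator is
\[
\mathscr A^\gamma w(\mu)=\mu\Big(\mathscr L^\gamma\frac{\delta w}{\delta\mu}\Big)
+\frac12\sum_{k=1}^q(\mu\otimes\mu)\Big((\mathscr B_k\otimes\mathscr B_k)\frac{\delta^2w}{\delta\mu^2}\Big),
\]
where
\[
\mathscr L^\gamma f=b\cdot\nabla f+\tfrac12\operatorname{Tr}\big[(\sigma^1\sigma^{1,\top}+\sigma^2\sigma^{2,\top})\nabla^2f\big],
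\qquad \mathscr B_kf=(h_k-\mu(h_k))f+(\sigma^{2,\top}\nabla f)_k .
\]
It contains both variational and Lions derivatives, and it diffuses in at most $q$ directions of an infinite-dimensional space.

We assume Lipschitz coefficients, bounded $\sigma^1,(\sigma^1)^{-1},\sigma^2$, and a compact control set. The cost is the sum of a linear functional of polynomial growth and a $\mathcal W_1$-Lipschitz functional. The system is either \emph{stable} (Hypothesis~\ref{hS}), or \emph{detectable and stabilizable}, with coercive cost and at most linear growth in time (Hypothesis~\ref{hD}). Initial laws must have a suitable finite moment. Let $u_\lambda$ be the value function with discount rate $\lambda$. We prove the following.

\begin{enumerate}
\item The functions $u_\lambda$ obey a H\"older estimate that is independent of $\lambda$ (Theorem~\ref{tH}).
\item Equation \eqref{HJB} has a continuous solution. The number $\Lambda$ is the optimal average cost for every initial law, and a control adapted to the observation attains it (Theorem~\ref{tE}).
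\item For stable systems, $u_\lambda-\Lambda/\lambda$ converges as $\lambda\to0$ (Theorem~\ref{tC}).
\item For stable systems with an uncontrolled, uncorrelated observation channel that has a strict global maximum, $w$ is unique up to a constant. The value with horizon $T$ is then $\Lambda T+w+\mathrm{const}+o(1)$ (Theorem~\ref{tU}). Without such a channel, uniqueness can fail (Example~\ref{exN}).
\end{enumerate}

Solutions are understood in the dynamic programming sense, which implies the viscosity inequalities (Proposition~\ref{pV}). Uniqueness refers to the dynamic programming sense.

\subsection{Previous results}

Recent work on second-order HJB equations in the Wasserstein space has concentrated on comparison, either on a finite horizon \cite{BCE,BEHZ} or at a fixed discount rate \cite{WX}. Comparison does not provide estimates that survive as $\lambda\to0$, and we do not use it.

Under complete observation, ergodic control of nondegenerate diffusions is well understood in two regimes: stability under all controls, and a cost that penalizes instability \cite{ABG}. That theory rests on elliptic estimates which are not available for $\mathscr A^\gamma$. Under partial observation, occupation measures produce optimal stationary relaxed processes \cite{BB}, but they do not solve \eqref{HJB}.

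The closest earlier result is due to Borkar \cite{Bor}; see also \cite{BoBu} and \cite[Chapter 8]{ABG}. He derives a martingale form of dynamic programming by a split-chain coupling. His setting has independent noises, a cost linear in the filter, and a Lyapunov condition valid under all controls. In discrete time, the average cost equation has been solved using concavity and reachability on finite state spaces \cite{Pl}, and using a contraction condition on the filter kernel \cite{DKY}. Finite approximations of partially observed diffusions are studied in \cite{DPY}.

To our knowledge, the existence result for systems with destabilizing controls is new even for independent noises and linear costs, and so are items 3 and 4 above. Table~\ref{tab} summarizes the settings.

\begin{table}[ht]
\centering\small
\caption{Infinite-horizon control of the K-S equation.}\label{tab}
\begin{tabular}{|l|c|c|c|}
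\hline
& Borkar \cite{Bor} & Wan--Xiong \cite{WX} & This paper\\\hline
Criterion & average & discounted & average\\
Correlated noise & no & yes & yes\\
Cost nonlinear in the filter & no & yes & yes\\
Destabilizing controls & no & yes & yes\\
Degenerate $\sigma^1$ & no & yes & no\\\hline
\end{tabular}
\end{table}

\subsection{Comments on the proof}

The natural way to compare $u_\lambda(\mu)$ with $u_\lambda(\nu)$ is to run one controller from both priors. The two filters may merge, but the two laws of the observation history do not. A controller can remember an early observation forever, so the difference of the costs can be of order $1/\lambda$.

We therefore use a common controller only for a bounded time, and estimate the best H\"older constant $H$ of $u_\lambda$ in terms of itself. After a bounded time, one unnormalized filter is almost a random multiple of the other. For priors at distance $\delta$, the multiplier is $1+O(\delta)$, and its effect is negligible compared with $H\delta^{1/2}$. For distant priors we use the overlap of the observation laws, which does not deteriorate with time. Together these facts give $H\le C+H/2$.

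Unstable systems are handled by centering the weighted norms at an observer. Filters then merge wherever the signal happens to be, without waiting for it to return.

Several tools are borrowed. The entropy estimate adapts Wang's coupling by change of measure \cite{Wang}. The square root of a distance times a Lyapunov function appears in the weak Harris theorem \cite{HMS}. The use of likelihood ratio martingales for merging goes back to \cite{BD}; see \cite{vH} for filter stability without control. The proof of Theorem~\ref{tC} follows the idea of \cite{DFIZ}.

Section~\ref{s2} formulates the problem, and Section~\ref{s3} defines solutions. Section~\ref{s4} proves that filters merge. Sections~\ref{s5} and~\ref{s6} contain the main theorems, and Section~\ref{s7} gives examples.

\section{The separated problem over a long horizon}\label{s2}

Write $\jb x=(1+|x|^2)^{1/2}$. For a signed measure $\zeta$, we write $\zeta(f)$ for the integral of $f$, and $\zeta^\pm$, $|\zeta|$ for its Jordan parts and variation. Constants $C,c>0$ may change from line to line. They never depend on the control or on $\lambda$.

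\begin{hypothesis}\label{hC}
The set $\Gamma$ is a compact metric space. The maps $b,\sigma^1,\sigma^2,h$ on $\R^d\times\Gamma$, with values in $\R^d,\R^{d\times d},\R^{d\times q},\R^q$, are continuous, and Lipschitz in $x$ uniformly in $\gamma$. The matrices $\sigma^1$, $(\sigma^1)^{-1}$ and $\sigma^2$ are bounded.
\end{hypothesis}

A \emph{control} is a progressively measurable $\Gamma$-valued functional of the observation $Y$. The system is
\begin{equation}\label{sys}
\begin{aligned}
\dd X_t&=b(X_t,\gamma_t)\dd t+\sigma^1(X_t,\gamma_t)\dd W^1_t+\sigma^2(X_t,\gamma_t)\dd W^2_t,\qquad X_0\sim\mu,\\
\dd Y_t&=h(X_t,\gamma_t)\dd t+\dd W_t^2,\qquad Y_0=0 .
\end{aligned}
\end{equation}
We use the reference probability construction \cite{BC}. Under $\mathbb Q$, let $(W^1,Y)$ be a Wiener process, and let
\[
\dd X^x=(b-\sigma^2h)\dd t+\sigma^1\dd W^1+\sigma^2\dd Y,\quad X_0^x=x,\qquad \dd M^x=M^xh\cdot\dd Y,\quad M^x_0=1 .
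\]
The coefficients of the first equation are locally Lipschitz with linear growth, and $M^x$ is a martingale. By Girsanov's theorem, \eqref{sys} has a weak solution, unique in law. We denote its law by $\PP^\mu$ and its expectation by $\E^\mu$, omitting the control. The symbol $\E$ alone means expectation under $\mathbb Q$. Norms $\|\cdot\|_{L^p}$ are taken under $\PP^{\delta_x}$.

For a finite signed measure $\zeta$, define
\[
\rho_t^\zeta(f)=\int\E\big[f(X_t^x)M_t^x\mid\mathcal F_t^Y\big]\,\zeta(\mathrm dx).
\]
We use the following standard properties.
\begin{itemize}
\item The map $\zeta\mapsto\rho_t^\zeta$ is linear and positive, and $\rho_t^\zeta(1)$ is a $\mathbb Q$-martingale.
\item The measure $P_t^\mu:=\mathbb Q(\mathrm dY)\rho_t^\mu(\mathrm dx)$ is the law of $(Y|_{[0,t]},X_t)$ under $\PP^\mu$. The filter $\pi_t=\rho_t^\mu/\rho_t^\mu(1)$ solves the K-S equation, whose generator is $\mathscr A^\gamma$.
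\item Given $\mathcal F_s^Y$, the process $\rho^\zeta_{s+\cdot}$ is the same flow started from $\rho_s^\zeta$, under the control obtained by freezing $Y|_{[0,s]}$ (cf.\ \cite{CTT}).
\end{itemize}
For a function $F$ of a probability measure, put $\wh F(\rho)=\rho(1)F(\rho/\rho(1))$ and $\wh F(0)=0$. Then $\E^\mu F(\pi_t)=\E\wh F(\rho_t^\mu)$.

\begin{hypothesis}\label{hL}
The cost is $L(\mu,\gamma)=\mu(\ell(\cdot,\gamma))+L_0(\mu,\gamma)$. Here $\ell$ is continuous and $|\ell(x,\gamma)|\le C\jb x^r$ for some $r\ge1$. The function $L_0$ is continuous, and $\mathcal W_1$-Lipschitz in $\mu$ uniformly in $\gamma$.
\end{hypothesis}

Set $m=r+1$ and $p=4m$. The two classes of systems are as follows.

\begin{hypothesis}[Stable systems]\label{hS}
For $V(x)=\jb x$, or for $V(x)=e^{\kappa\jb x}$ with some $\kappa>0$, we have
$\|V(X_t)\|_{L^p}\le C(1+e^{-ct}V(x))$ for all $x$, $t$ and all controls.
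\end{hypothesis}

\begin{hypothesis}[Detectable and stabilizable systems]\label{hD}
There is a linear subspace $\Z\subset\R^d$ such that the following hold.
\begin{enumerate}
\item[(i)] For every control and every $z\in\Z$ there is a $\Z$-valued, $\mathcal F^Y$-adapted process $\xi$ with $\|X_t-\xi_t\|_{L^p}\le C(1+e^{-ct}|x-z|)$ for all $x,t$.
\item[(ii)] Under one control $\gamma^0$, for all $x$, we have $\|X_t\|_{L^p}\le C\jb x$ for all $t$, and $\|X_t\|_{L^p}\le C$ for $t\ge C\jb x$.
\item[(iii)] Under every control, $\|X_t\|_{L^p}\le C(1+|x|+t)$.
\item[(iv)] $L(\mu,\gamma)\ge\mu(\chi)-C$ for a continuous $\chi\ge0$ that tends to infinity at infinity.
\end{enumerate}
\end{hypothesis}

\emph{Throughout, Hypotheses \ref{hC} and \ref{hL} hold, together with one of Hypotheses \ref{hS} and \ref{hD}.} Under Hypothesis~\ref{hS} we put $\Z=\{0\}$ and $\xi\equiv0$. Under Hypothesis~\ref{hD} we put $V(x)=\jb x$. In both cases, set
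\[
e_t=X_t-\xi_t,\qquad U(x)=\jb x^mV(x),\qquad \PU=\{\mu\in\mathcal P(\R^d):\mu(U)<\infty\}.
\]
Convergence in the Polish space $\PU$ means weak convergence together with convergence of $\mu(U)$. When $V=\jb\cdot$, this is the Wasserstein space $\mathcal P_{r+2}(\R^d)$.

For $0<\lambda\le1$, define
\[
u_\lambda(\mu)=\inf_\gamma\E^\mu\int_0^\infty e^{-\lambda t}L(\pi_t,\gamma_t)\dd t,\qquad
S_tf(\mu)=\inf_\gamma\E^\mu\Big[\int_0^tL(\pi_s,\gamma_s)\dd s+f(\pi_t)\Big].
\]
Thus $S_T0$ is the value with horizon $T$.

\begin{lemma}\label{lM}
\textup{(a)} In both cases,
\begin{equation}\label{err}
\|V(e_t)\|_{L^4}\le C(1+e^{-ct}V(x-z)),\qquad\|e_t\|_{L^p}\le C\jb{x-z},
\end{equation}
and both norms are at most $C$ for $t\ge C\jb{x-z}$. For a stable system, the bounds in Hypothesis~\ref{hD}\textup{(ii),(iii)} hold under every control.

\textup{(b)} We have $\|U(X_t)\|_{L^2}\le C(1+t)^{m+1}U(x)$. For a stable system, this norm is at most $CU(x)$ for all $t$, and at most $C$ for $t\ge C\jb x$.

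\textup{(c)} Let $\mu$ range over a compact subset of $\PU$, let $t\le T$, and let the control be arbitrary. Then the variables $U(X_t)$ and $\pi_t(U)$ are uniformly integrable, and the laws of $\pi_t$ are tight in $\PU$. For a stable system, $T=\infty$ is allowed.

\textup{(d)} For finite nonnegative measures $\rho,\rho'$ that integrate $U$,
\[
|\wh L(\rho,\gamma)-\wh L(\rho',\gamma)|\le C\big(|\rho-\rho'|(\jb\cdot^m)\,(\rho+\rho')(\jb\cdot^m)\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
For exponential $V$, Jensen's inequality for the concave function $(p+\log y)^p$ on $[1,\infty)$ gives $\|X_t\|_{L^p}\le C+C\log(1+e^{-ct}V(x))$. The rest of (a) and (b) follows from the hypotheses and H\"older's inequality.

For (c), split $\mu$ into its restrictions to a large ball and its complement. By (b), $U(X_t)$ is uniformly integrable. Hence $\E^\mu\pi_t(G(U))\le C$ for some convex superlinear $G\ge0$. The sublevel sets of $\nu\mapsto\nu(G(U))$ are compact in $\PU$, and (c) follows.

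For (d), only $L_0$ needs attention. Write $\rho=a\nu$ and $\rho'=a'\nu'$, with probability measures $\nu,\nu'$ and $a\ge a'$. Since $a'|\nu-\nu'|\le|\rho-\rho'|+(a-a')\nu$, the difference is at most $C|\rho-\rho'|(\jb\cdot)+C(a-a')\nu(\jb\cdot)$. The last term is at most $C((a-a')\rho(\jb\cdot^2))^{1/2}$.
\end{proof}

Part (c) has the following consequence. If $f_n\to0$ uniformly on compact sets and $|f_n(\nu)|\le C\nu(U)$, then
\begin{equation}\label{pass}
\sup_{\gamma}\sup_{t\le T}\E^\mu|f_n(\pi_t)|\to0,
\end{equation}
again with $T=\infty$ allowed for a stable system.

\section{Entropy, dynamic programming and viscosity solutions}\label{s3}

Nondegeneracy of $\sigma^1$ is used only through the next lemma.

\begin{lemma}[Entropy estimate]\label{lE}
For every control and $0<t\le1$, the relative entropy satisfies
$\operatorname{Ent}(P_t^{\delta_x}\mid P_t^{\delta_y})\le C|x-y|^2/t$.
\end{lemma}

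\begin{proof}
Work under $\PP^{\delta_x}$, and omit $\gamma_s$ from the coefficients. On $[0,t)$, let $X'_0=y$ and
\[
\dd X'=b(X')\dd s+\sigma^1(X')\dd W^1+\sigma^2(X')\big(\dd W^2+(h(X)-h(X'))\dd s\big)+\frac{X-X'}{t-s}\dd s .
\]
Since $\sigma^2$ is bounded, It\^o's formula and Gronwall's lemma give
\[
\E^{\delta_x}|X_s-X'_s|^2\le C|x-y|^2(1-s/t)^2 .
\]
Therefore
\[
\vartheta_s=\Big(\sigma^1(X'_s)^{-1}\frac{X_s-X_s'}{t-s},\ h(X_s)-h(X'_s)\Big)
\quad\text{satisfies}\quad
\E^{\delta_x}\int_0^t|\vartheta_s|^2\dd s\le\frac{C|x-y|^2}t .
\]
In particular, $X'$ extends continuously to time $t$, with $X'_t=X_t$.

The pair $(X',Y)$ solves \eqref{sys} from $y$, with the same control and with noise $(W^1,W^2)+\int\vartheta\dd s$. By Girsanov's theorem and uniqueness in law, its law has entropy at most $\frac12\E^{\delta_x}\int_0^t|\vartheta|^2\dd s$ relative to $\PP^{\delta_y}$. To justify this, switch $\vartheta$ off when $\int|\vartheta|^2$ reaches $n$, and use lower semicontinuity of entropy as $n\to\infty$. Projecting onto $(Y,X'_t)$ finishes the proof.
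\end{proof}

Let $\nu,\nu'$ be probability measures carried by one ball of radius $R$, with any center. Joint convexity of entropy and the bound $f\mathbf 1_{\{f>k\}}\le f\log^+f/\log k$ give
\begin{equation}\label{dom}
\E(\rho_t^\nu-k\rho_t^{\nu'})^+(1)\le\frac{1+CR^2/t}{\log k},\qquad k>1,\quad 0<t\le1.
\end{equation}
Take $t=1$, and choose $k$ so that the right side is at most $1/2$. With $\alpha_R=1/(2k)$ we obtain
\begin{equation}\label{over}
\E(\rho_1^\nu\wedge\rho_1^{\nu'})(1)\ge\alpha_R .
\end{equation}
Moreover, if $\mu_n\to\mu$ in $\PU$ and $t>0$, then
\begin{equation}\label{smooth}
\sup_\gamma\E|\rho_t^{\mu_n}-\rho_t^\mu|(U)\to0 .
\end{equation}
Indeed, $\E|\rho_t^\zeta|(1)$ is nonincreasing in $t$. Pinsker's inequality thus gives $\E|\rho_t^{\delta_x}-\rho_t^{\delta_y}|(1)\le2\wedge C_t|x-y|$. Integrate against couplings of $\mu_n$ and $\mu$, and use Lemma~\ref{lM}(c) to insert the weight $U$.

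\begin{proposition}[Dynamic programming]\label{pD}
For $s,t\ge0$ we have $S_{t+s}0=S_t(S_s0)$ and
\[
u_\lambda(\mu)=\inf_\gamma\E^\mu\Big[\int_0^te^{-\lambda s}L(\pi_s,\gamma_s)\dd s+e^{-\lambda t}u_\lambda(\pi_t)\Big].
\]
For each control, the expectation on the right is at most its total discounted cost.
\end{proposition}

\begin{proof}
By \eqref{smooth} and Lemma~\ref{lM}(b),(d), the costs are continuous in $\mu$, uniformly in the control. Conditioning on $\mathcal F_t^Y$ gives the last assertion and the inequalities ``$\ge$''. For the converse, partition $\PU$ into countably many Borel sets, on each of which a single control is $\eps$-optimal. At time $t$, switch to the control assigned to the set containing $\pi_t$.
\end{proof}

\begin{definition}\label{dS}
A \emph{solution} of \eqref{HJB} is a pair $(\Lambda,w)$ such that $w$ is continuous on $\PU$, $|w(\mu)|\le C\mu(U)$, and $S_tw=w+\Lambda t$ for all $t\ge0$.
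\end{definition}

Call $\psi$ a \emph{test function} if $\psi$ and $\mathscr A^\gamma\psi$ are continuous in all variables and bounded by $C\mu(U)$ in absolute value, and if, for every control and every $\mu$,
\[
\E^\mu\psi(\pi_t)=\psi(\mu)+\E^\mu\int_0^t\mathscr A^{\gamma_s}\psi(\pi_s)\dd s .
\]
By It\^o's formula, this includes $\Upsilon(\mu(f_1),\dots,\mu(f_n))$ for $\Upsilon,f_i\in C_b^2$.

\begin{proposition}[Viscosity property]\label{pV}
Let $(\Lambda,w)$ be a solution and $\psi$ a test function. If $w-\psi$ has a global maximum at $\mu$, then $\Lambda\le\inf_\gamma\{L(\mu,\gamma)+\mathscr A^\gamma\psi(\mu)\}$. At a global minimum the reverse inequality holds.
\end{proposition}

\begin{proof}
The K-S equation gives $\E^\mu|\pi_s(f)-\mu(f)|^2\le C_{f,\mu}s$ for $f\in C_c^\infty$ and $s\le1$. By Lemma~\ref{lM}(c), $\pi_s\to\mu$ in probability in $\PU$ as $s\to0$, uniformly in the control. Uniform integrability and compactness of $\Gamma$ then give
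\[
t^{-1}(S_t\psi-\psi)(\mu)\to\inf_\gamma\{L(\mu,\gamma)+\mathscr A^\gamma\psi(\mu)\}.
\]
Both claims follow because $S_t$ is monotone and commutes with adding constants.
\end{proof}

\section{Merging of controlled filters}\label{s4}

Let $A\ge1$ be a parameter, to be fixed in Section~\ref{s5}. For $z\in\Z$, put
\[
\Phi_A(x,z)=(A+|x|+|z|)^mV(x-z),\qquad\phi(z)=(A+|z|)^m,\qquad\|\zeta\|_z=|\zeta|(\Phi_A(\cdot,z)).
\]
We write $\|\zeta\|_{z,1}$ for this norm when $A=1$. Note that
\[
\Phi_A(x,z)\ge\phi(z)V(x-z)\ge A^m,\qquad
\max\{\jb x^m,U(x-z)\}\le\Phi_1\le\Phi_A\le A^m\Phi_1 .
\]
Constants do not depend on $A$ unless they are written $C_A$. By \eqref{err} and the linear growth of $X$ in time,
\begin{equation}\label{Phi}
\|\Phi_A(X_t,\xi_t)\|_{L^2}\le C(A+|x|+|z|+t)^m\big(1+e^{-ct}V(x-z)\big).
\end{equation}
In particular, there is $C_0\ge1$ such that
\begin{equation}\label{E1}
\E\|\rho_t^\zeta\|_{\xi_t}\le C_0\|\zeta\|_z\qquad(t\le A).
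\end{equation}

\begin{lemma}\label{lT}
For each $\eps>0$ there are $t_\eps,C_\eps\ge1$ with the following property. Let $\nu\ge0$ and $t_\eps\le t\le A$. If $\zeta$ is an $\mathcal F_t^Y$-measurable signed measure with $|\zeta|\le\rho_t^\nu$, then
\[
\E\|\zeta\|_{\xi_t}\le\eps\|\nu\|_z+C_\eps\phi(z)\big(\nu(1)\,\E|\zeta|(1)\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Write $|\zeta|=f\rho_t^\nu$ with $0\le f\le1$. The left side equals $\int\E^{\delta_x}[f(X_t)\Phi_A(X_t,\xi_t)]\,\nu(\mathrm dx)$. For $t\le A$, the bound \eqref{Phi} is at most $C(V(x-z)^{-1}+e^{-ct})\Phi_A(x,z)$. This is at most $\eps\Phi_A(x,z)$ when $t\ge t_\eps$ and $|x-z|$ exceeds some $R_\eps$. For $|x-z|\le R_\eps$ it is at most $C_\eps\phi(z)$, and on this region we apply the Cauchy--Schwarz inequality and $f^2\le f$.
\end{proof}

\begin{theorem}[Merging]\label{tM}
Given $R\ge1$ and $\theta>0$, there are $K,N\ge1$ such that the following holds for all $A\ge N$. Take any control, any $z\in\Z$, a probability measure $\mu$ and a signed measure $\eta$ with
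$\|\mu\|_z,\|\eta\|_z\le R\phi(z)$.
Then there are a deterministic $t\in[1,N]$ and an $\mathcal F_t^Y$-measurable $D$ with $|D|\le K$ such that
\[
\E\|\rho_t^\eta-D\rho_t^\mu\|_{\xi_t}\le\theta\phi(z).
\]
If $\eta\ge0$, then $D\ge0$.
\end{theorem}

\begin{proof}
\textbf{Step 1.} (Domination). Both $\mu$ and $|\eta|$ give $V(\cdot-z)$ an integral of at most $R$. Let $\theta_1>0$. There is a ball about $z$, with radius depending only on $R$ and $\theta_1$, that carries half of $\mu$ and all but $\theta_1/2$ of $|\eta|$. Applying \eqref{dom} to the normalized restrictions gives $K=K(R,\theta_1)$ with
\[
\E(\rho_1^{|\eta|}-K\rho_1^\mu)^+(1)\le\theta_1 .
\]
Write $\rho_1^\eta=f\rho_1^{|\eta|}$ with $|f|\le1$. Set $a_1=f\,(\rho_1^{|\eta|}\wedge K\rho_1^\mu)$ and $a_1'=\rho_1^\eta-a_1$, and propagate both measures by the linear flow. For $t\ge1$,
\[
\rho_t^\eta=a_t+a_t',\qquad|a_t|\le K\rho_t^\mu,\qquad|a'_t|\le\rho_t^{|\eta|},\qquad\E|a'_t|(1)\le\theta_1 .
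\]
Apply Lemma~\ref{lT} with $\eps=\theta/(4R)$, and then fix $\theta_1$ small. This gives $\E\|a'_t\|_{\xi_t}\le\theta\phi(z)/2$ for $t_\eps\le t\le A$. The constant $K$ is now fixed.

\textbf{Step 2.} (Mixing near the observer). For integers $n\ge1$, put
\[
D_n=\frac{a_n(1)}{\rho_n^\mu(1)},\qquad\zeta_n=a_n-D_n\rho_n^\mu,\qquad s_n=\E|\zeta_n|(1).
\]
Then $\zeta_n(1)=0$ and $|\zeta_n|\le2K\rho_n^\mu$. The sequence $D_n$ is a $\PP^\mu$-martingale bounded by $K$. Hence the numbers $d_n=\E^\mu|D_{n+1}-D_n|$ satisfy $\sum_nd_n^2\le K^2$.

Let $\theta_2>0$, and let $B_n$ be the ball of radius $R'$ about $\xi_n$. By \eqref{err}, we can choose $R'=R'(R,K,\theta_2)$ so that $2\E|\zeta_n|(B_n^c)\le\theta_2$ for all $n$. Since $\zeta_n$ has total mass zero, each of $\zeta_n^\pm$ gives $B_n$ mass at least $\frac12|\zeta_n|(1)-|\zeta_n|(B_n^c)$.

Let $\zeta_n'$ be the result of propagating $\zeta_n$ to time $n+1$. Apply \eqref{over}, conditionally on $\mathcal F_n^Y$, to the normalized restrictions of $\zeta_n^\pm$ to $B_n$. With $\alpha=\alpha_{R'}$ we get
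\[
\E\big[|\zeta_n'|(1)\mid\mathcal F_n^Y\big]\le(1-\alpha)|\zeta_n|(1)+2\alpha|\zeta_n|(B_n^c).
\]
Since $\zeta_{n+1}=\zeta_n'-(D_{n+1}-D_n)\rho_{n+1}^\mu$, it follows that
\[
s_{n+1}\le(1-\alpha)s_n+\alpha\theta_2+d_n .
\]
Sum over $N_0\le n<2N_0$, using $s_{N_0}\le2K$. For some $n$ in this range,
\[
s_n\le\theta_2+\frac{3K}{\alpha\sqrt{N_0}} .
\]

\textbf{Step 3.} (Restoring the weight). Apply Lemma~\ref{lT} with $\nu=2K\mu$ and $\eps'=\theta/(8KR)$. For $t_{\eps'}\le n\le A$,
\[
\E\|\zeta_n\|_{\xi_n}\le\big(\theta/4+C_{\eps'}\sqrt{2Ks_n}\big)\phi(z).
\]
Choose $\theta_2$ small, and then $N_0\ge\max(t_\eps,t_{\eps'})$ large, so that the right side is at most $\theta\phi(z)/2$ for the $n$ found in Step 2. Take $N=2N_0$, $t=n$ and $D=D_n$.
\end{proof}

\section{The uniform estimate and existence}\label{s5}

Put $w_\lambda=u_\lambda-u_\lambda(\delta_0)$ and $L_\lambda=L-\lambda u_\lambda(\delta_0)$. Then $w_\lambda$ is the value function for the cost $L_\lambda$. We first show that the size of $w_\lambda$ is decided on a bounded set of measures.

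\begin{lemma}\label{lX}
We have $\lambda|u_\lambda(\delta_0)|\le C$. For each $\lambda$ there are $\mu^\pm\in\PU$ with $\mu^\pm(U)\le C$ such that, for all $\mu\in\PU$ and $z\in\Z$,
\begin{equation}\label{ext}
w_\lambda(\mu^-)-C\mu(U(\cdot-z))\le w_\lambda(\mu)\le w_\lambda(\mu^+)+C\|\mu\|_{z,1}.
\end{equation}
\end{lemma}

\begin{proof}
Under $\gamma^0$, which is any control in the stable case,
\begin{equation}\label{stab}
\E^{\delta_x}\jb{X_t}^r\le C+C\jb x^r\mathbf 1_{\{t\le C\jb x\}} .
\end{equation}
Thus $u_\lambda(\mu)\le C/\lambda+C\mu(\jb\cdot^m)$. In the stable case $-u_\lambda$ obeys the same bound. Under Hypothesis~\ref{hD} we have $u_\lambda\ge-C/\lambda$. This proves the first claim. It also shows that the two extrema below are finite once the constant $s$ is large.

\textbf{Step 1.} (Upper bound). Let $M=\sup_{\mu,z}\{w_\lambda(\mu)-s\|\mu\|_{z,1}\}$, so that $M\ge-sV(0)$. Take $(\mu,z)$ within $1$ of the supremum, and use $\gamma^0$ until time $T=K_0\|\mu\|_{z,1}$. Note that $T\ge K_0$ and $|z|\le T/K_0$.

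Fix $c_1$ small and then $K_0\ge2/c_1$ large. For $|x|\le c_1T$, Lemma~\ref{lM}(a) and the defining property of $\gamma^0$ give $\E^{\delta_x}\Phi_1(X_T,\xi_T)\le C$. For $|x|>c_1T$ we have $V(x-z)\ge cT$, so \eqref{Phi} bounds this expectation by $C\Phi_1(x,z)/T$. Hence $\E^\mu\|\pi_T\|_{\xi_T,1}\le C_1$, and we may assume $C_1\ge V(0)$.

By dynamic programming and \eqref{stab},
\[
M-1+s\|\mu\|_{z,1}\le w_\lambda(\mu)\le C_2\|\mu\|_{z,1}+e^{-\lambda T}(M+sC_1)\le C_2\|\mu\|_{z,1}+M+sC_1 .
\]
The constants $C_1,C_2$ do not depend on $s$. Fixing $s\ge2C_2$ gives $\|\mu\|_{z,1}\le C$. Thus $|z|\le C$ and $\mu(U)\le C$, and we take $\mu^+=\mu$.

\textbf{Step 2.} (Lower bound). Write $U_z=U(\cdot-z)$. Let $M=\inf_{\mu,z}\{w_\lambda(\mu)+s\mu(U_z)\}$, so that $M\le sU(0)$. Take $(\mu,z)$ within $1$ of the infimum. By \eqref{err}, we can fix $T\ge1$ and $C_1\ge U(0)$ with $\E^{\delta_x}U(e_T)\le\frac12U_z(x)+C_1$. For every control,
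\[
\E^\mu\int_0^Te^{-\lambda t}L_\lambda(\pi_t,\gamma_t)\dd t\ge\mu(\chi_1)-C_2\mu(U_z).
\]
In the stable case this holds with $\chi_1=0$. Under Hypothesis~\ref{hD} it holds with some $\chi_1\ge0$ that tends to infinity at infinity. Indeed, $\log\jb{X_t}$ has bounded drift and diffusion, so $\E^{\delta_x}\int_0^1\chi(X_t)\dd t\to\infty$ as $|x|\to\infty$, uniformly in the control.

Since $M-sC_1\le0$, dynamic programming gives
\[
M+1-s\mu(U_z)\ge w_\lambda(\mu)\ge\mu(\chi_1)-C_2\mu(U_z)+M-\tfrac s2\mu(U_z)-sC_1 .
\]
Fixing $s\ge4C_2$ bounds both $\mu(U_z)$ and $\mu(\chi_1)$. In either case $|z|\le C$, hence $\mu(U)\le C$. We take $\mu^-=\mu$.
\end{proof}

\begin{theorem}[Uniform estimate]\label{tH}
Suppose Hypotheses \ref{hC}, \ref{hL} and one of Hypotheses \ref{hS}, \ref{hD} hold. There is $C$ such that, for all $\lambda\in(0,1]$ and all finite nonnegative measures $\rho,\rho'$ that integrate $U$,
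\begin{equation}\label{holder}
|\wh w_\lambda(\rho)-\wh w_\lambda(\rho')|\le C\big(|\rho-\rho'|(U)\,(\rho+\rho')(U)\big)^{1/2}.
\end{equation}
In particular $|w_\lambda(\mu)|\le C\mu(U)$. The family $(w_\lambda)$ is equicontinuous on $\PU$.
\end{theorem}

\begin{proof}
Fix $\lambda$ and write $w=w_\lambda$.

\textbf{Step 1.} (The best constant). Put
\[
d_z(\rho,\rho')=\|\rho-\rho'\|_z^{1/2}\|\rho+\rho'\|_z^{1/2},\qquad
H=\sup_{z\in\Z}\ \sup_{\rho\ne\rho'}\frac{|\wh w(\rho)-\wh w(\rho')|}{d_z(\rho,\rho')} .
\]
Write $\rho_t,\rho_t'$ for the flows from $\rho,\rho'$ under a common control. By Lemma~\ref{lM}(d), the running costs $\wh L_\lambda$ differ by at most $Cd_{\xi_t}(\rho_t,\rho_t')$. By \eqref{Phi} and the Cauchy--Schwarz inequality, the expectation of this is at most $C(1+t)^md_z(\rho,\rho')$. Therefore $H<\infty$, with a bound that so far depends on $\lambda$. Taking $\rho'=0$ gives $|\wh w(\rho)|\le H\|\rho\|_z$.

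If the control is $\iota$-optimal for $\wh w(\rho)$, then Proposition~\ref{pD} gives, for every $t\le A$,
\begin{equation}\label{comp}
\wh w(\rho')-\wh w(\rho)\le\iota+C_Ad_z(\rho,\rho')+\big(\E[\wh w(\rho_t')-\wh w(\rho_t)]\big)^+ .
\end{equation}
The time $t$ may be chosen after the control. Our bounds will not depend on the control, so we let $\iota\to0$ without further mention.

\textbf{Step 2.} (Close pairs). Write
\[
\Sigma=\|\rho+\rho'\|_z,\qquad\delta=\|\rho-\rho'\|_z/\Sigma,\qquad d_z=d_z(\rho,\rho')=\delta^{1/2}\Sigma .
\]
Set $\eps=1/(8C_0)$ and $R=24C_0C_\eps$. Let $K,N$ be given by Theorem~\ref{tM} for this $R$ and $\theta=1/(32C_0)$. Put
\[
\delta_0=\min\{R^{-1},(4KC_0)^{-2}\},\qquad N_1=\max(N,t_\eps).
\]
We claim that, for $A\ge N_1$,
\begin{equation}\label{close}
\wh w(\rho')-\wh w(\rho)\le(C_A+H/2)\,d_z\qquad\text{whenever }0<\delta\le\delta_0 .
\end{equation}

Suppose first that $\Sigma>R\phi(z)\rho(1)$. Then $\phi(z)(\rho+\rho')(1)\le(2/R+\delta)\Sigma\le3\Sigma/R$. At $t=t_\eps$, Lemma~\ref{lT} gives
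\[
\E\|\rho_t+\rho_t'\|_{\xi_t}\le(\eps+3C_\eps/R)\Sigma=\Sigma/(4C_0).
\]
Together with \eqref{E1}, this gives $\E d_{\xi_t}(\rho_t,\rho_t')\le d_z/2$. Now \eqref{close} follows from \eqref{comp}.

Otherwise, Theorem~\ref{tM} applies to $\mu=\rho/\rho(1)$ and $\eta=(\rho'-\rho)/(\delta\rho(1))$. It gives $t\le N$ and $|D|\le K$ with
\[
\E\|\rho_t'-(1+\delta D)\rho_t\|_{\xi_t}\le\theta\delta\rho(1)\phi(z)\le\theta\delta\Sigma .
\]
We have $0\le1+\delta D\le2$. By homogeneity of $\wh w$ and \eqref{E1},
\begin{align*}
\E[\wh w(\rho_t')-\wh w(\rho_t)]
&\le H\,\E d_{\xi_t}\big(\rho_t',(1+\delta D)\rho_t\big)+\delta K\,\E|\wh w(\rho_t)|\\
&\le H\big(\sqrt{2C_0\theta}+KC_0\delta^{1/2}\big)d_z\le Hd_z/2 .
\end{align*}
This proves \eqref{close}.

\textbf{Step 3.} (The size of $w$). We claim that for every $\theta'>0$ there is $N_2$ such that, for $A\ge N_2$,
\begin{equation}\label{size}
|\wh w(\rho)|\le(C_A+\theta'H)\|\rho\|_z\qquad\text{for all }\rho,z .
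\end{equation}
In this step $C_A$ may also depend on $\theta'$.

Take $\mu^\pm$ from Lemma~\ref{lX}, and let $\varrho_t^\pm$ be the flows from them. Put
\[
\Omega=w(\mu^+)-w(\mu^-),\qquad M_+=\max(w(\mu^+),0),\qquad M_-=\max(-w(\mu^-),0).
\]
Testing \eqref{ext} at the Dirac mass at the origin gives $M_++M_-\le\Omega+C$.

Both $\mu^\pm$ give mass at least $1/2$ to a fixed ball. By \eqref{over} and positivity of the flow, there is a constant $\alpha>0$ such that, for every control,
\begin{equation}\label{obs}
\E\big(\varrho_t^+(1)\wedge\varrho_t^-(1)\big)\ge\alpha\qquad\text{for all }t\ge1 .
\end{equation}
Also $\|\mu^\pm\|_0\le R'A^m$ for a constant $R'$. Use a nearly optimal control for $\mu^-$, and apply Theorem~\ref{tM} with $z=0$, with $R'$, and with some $\theta\le\alpha/2$. For $A\ge N_2(\theta)$ we obtain $t\in[1,A]$ and $0\le D\le K'(\theta)$ with $\E\|\varrho_t^+-D\varrho_t^-\|_{\xi_t}\le\theta A^m$. Consequently
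\[
\E d_{\xi_t}(\varrho_t^+,D\varrho_t^-)\le(\theta A^m)^{1/2}\big(2C_0R'A^m+\theta A^m\big)^{1/2}\le C\sqrt\theta A^m,
\]
where $C$ does not depend on $\theta$.

Since $\Phi_A\ge A^m$, we also have $\E|\varrho_t^+(1)-D\varrho_t^-(1)|\le\theta$. With \eqref{obs}, this gives
\[
\E^{\mu^-}(D-1)^\pm\le1-\alpha+\theta\le1-\alpha/2 .
\]
Use the upper bound in \eqref{ext} where $D>1$ and the lower bound where $D<1$, both with $z=\xi_t$. Then
\[
\E[(D-1)\wh w(\varrho_t^-)]=\E^{\mu^-}[(D-1)w(\pi_t)]\le(1-\alpha/2)(M_++M_-)+C_A .
\]
Inserting these estimates in \eqref{comp} gives
\[
M_++M_-\le\Omega+C\le C_A+C\sqrt\theta A^mH+(1-\alpha/2)(M_++M_-).
\]
For small $\theta$, this yields $M_++M_-\le C_A+\theta'A^mH$. Since $\|\mu\|_z\ge A^m$ for a probability measure $\mu$, \eqref{ext} implies \eqref{size}.

\textbf{Step 4.} (Closing the estimate). Take $\theta'=\delta_0^{1/2}/2$, and only now fix $A=\max(N_1,N_2)$. None of these numbers depends on $\lambda$. For $\delta>\delta_0$, \eqref{size} gives
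\[
|\wh w(\rho)-\wh w(\rho')|\le(C_A+\theta'H)\Sigma\le(C_A\delta_0^{-1/2}+H/2)\,d_z .
\]
Together with \eqref{close}, this shows $H\le C+H/2$. As $H$ is finite, $H\le2C$. Taking $z=0$ proves \eqref{holder}.

\textbf{Step 5.} (Equicontinuity). Let $\mu_n\to\mu$ in $\PU$ and $t\le1$. Dynamic programming and \eqref{holder} give
\[
|w_\lambda(\mu_n)-w_\lambda(\mu)|\le Ct+C\sup_\gamma\big(\E|\rho_t^{\mu_n}-\rho_t^\mu|(U)\big)^{1/2},
\]
with $C$ depending on $\sup_n\mu_n(U)$. Let $n\to\infty$ using \eqref{smooth}, and then let $t\to0$.
\end{proof}

\begin{theorem}[Existence and optimality]\label{tE}
Under the assumptions of Theorem~\ref{tH}, there is $\Lambda\in\R$ with the following properties.
\begin{enumerate}
\item[\textup{(a)}] $\lambda u_\lambda(\mu)\to\Lambda$ as $\lambda\to0$, for every $\mu\in\PU$.
\item[\textup{(b)}] Every sequence $\lambda_n\to0$ has a subsequence along which $w_\lambda$ converges uniformly on compact sets. For any limit $w$, the pair $(\Lambda,w)$ is a solution of \eqref{HJB}, and $\wh w$ satisfies \eqref{holder}.
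\item[\textup{(c)}] For every $\mu\in\PU$,
\[
\Lambda=\min_\gamma\limsup_{T\to\infty}\frac1T\,\E^\mu\int_0^TL(\pi_t,\gamma_t)\dd t .
\]
More precisely, there is a control for which
\begin{equation}\label{opt}
\E^\mu\int_0^TL(\pi_t,\gamma_t)\dd t\le\Lambda T+C\mu(U)\qquad\text{for all }T\ge0 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lX}, Theorem~\ref{tH} and the Arzel\`a--Ascoli theorem, there is a subsequence along which $\lambda u_\lambda(\delta_0)\to\Lambda$ and $w_\lambda\to w$ uniformly on compact sets. Along it, $\lambda u_\lambda(\mu)\to\Lambda$ for every $\mu$. By \eqref{pass}, we may pass to the limit in Proposition~\ref{pD}, which gives $S_tw=w+\Lambda t$.

We now construct a control by the partition argument of Proposition~\ref{pD}, which applies by \eqref{smooth} and \eqref{holder}. On $[n,n+1]$, use a control that is $2^{-n}$-optimal for $S_1w(\pi_n)$. Then
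\[
\E^\mu\Big[\int_0^n(L-\Lambda)\dd t+w(\pi_n)\Big]\le w(\mu)+2 .
\]
By \eqref{ext} and \eqref{holder}, $w(\nu)\ge-C\nu(U(\cdot-z))$ for all $z\in\Z$. Take the observer associated with $z=0$. Then \eqref{err} gives $\E^\mu w(\pi_n)\ge-C\E^\mu U(e_n)\ge-C\mu(U)$. This proves \eqref{opt} for integer $T$. It extends to all $T$ because $\E^\mu L(\pi_t,\gamma_t)\ge-C\mu(U)$.

For an arbitrary control, let $I(T)$ be the expected cost on $[0,T]$. Then
\begin{equation}\label{abel}
u_\lambda(\mu)\le\lambda\int_0^\infty e^{-\lambda T}I(T)\dd T,
\end{equation}
so $\Lambda\le\limsup_TI(T)/T$. This proves (c). Since (c) determines $\Lambda$ independently of the subsequence, (a) and (b) follow.
\end{proof}

\section{Convergence and uniqueness}\label{s6}

In this section the system is stable. If $(\Lambda',w)$ is any solution, Lemma~\ref{lM}(b) gives $|S_Tw-S_T0|(\mu)\le C\mu(U)$ for all $T$. Hence $\Lambda'=\Lambda$, and
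\begin{equation}\label{vT}
v_T:=S_T0-\Lambda T\quad\text{satisfies}\quad|v_T(\mu)|\le C\mu(U).
\end{equation}

\begin{theorem}[Vanishing discount]\label{tC}
Under Hypotheses \ref{hC}, \ref{hL} and \ref{hS}, the functions $u_\lambda-\Lambda/\lambda$ converge as $\lambda\to0$, uniformly on compact subsets of $\PU$, to a solution of \eqref{HJB}.
\end{theorem}

\begin{proof}
Fix $\mu$. For a given control, let $J_\lambda$ be its discounted cost, and put
\[
l(t)=\E^\mu L(\pi_t,\gamma_t),\qquad\mathfrak m_\lambda=\lambda\int_0^\infty e^{-\lambda t}\operatorname{Law}(\pi_t)\dd t .
\]
Every solution $v$ satisfies $v(\mu)\le\int_0^t(l-\Lambda)\dd s+\E^\mu v(\pi_t)$. Integrating against $\lambda e^{-\lambda t}$ gives
\begin{equation}\label{low}
J_\lambda-\Lambda/\lambda\ge v(\mu)-\int v\dd\mathfrak m_\lambda .
\end{equation}
Together with \eqref{opt} and \eqref{abel}, this shows $|u_\lambda(\mu)-\Lambda/\lambda|\le C\mu(U)$. By Theorem~\ref{tE}, subsequential limits exist and are solutions. Let $w$ and $v$ be limits along $\lambda_n$ and $\lambda_k'$. By symmetry it suffices to prove $w(\mu)\ge v(\mu)$.

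Choose $1/n$-optimal controls for $u_{\lambda_n}(\mu)$, with mean running costs $l_n$. By Lemma~\ref{lM}(c), along a subsequence $\mathfrak m_{\lambda_n}\to\mathfrak m$, with convergence of the integrals of continuous functions bounded by $C\nu(U)$ in absolute value. Then \eqref{low} gives $w(\mu)\ge v(\mu)-\int v\dd\mathfrak m$.

For fixed $\lambda'$, conditioning gives $\E^\mu u_{\lambda'}(\pi_t)\le\int_0^\infty e^{-\lambda's}l_n(t+s)\dd s$. The functions $l_n$ are uniformly bounded, and $\lambda_nJ_{\lambda_n}\to\Lambda$. Hence $\lambda_n\int_0^\infty e^{-\lambda_nt}l_n(t+s)\dd t\to\Lambda$ for each $s$. It follows that $\int u_{\lambda'}\dd\mathfrak m\le\Lambda/\lambda'$. Letting $\lambda'=\lambda_k'\to0$ gives $\int v\dd\mathfrak m\le0$, as required.
\end{proof}

For uniqueness we need the observation to be able to single out a point.

\begin{hypothesis}\label{hP}
There are a unit vector $\mathsf n\in\R^q$ and a point $x_*$ such that $\sigma^2\mathsf n\equiv0$, the function $g=\mathsf n\cdot h$ does not depend on $\gamma$, and $\sup_{|x-x_*|\ge a}g(x)<g(x_*)$ for every $a>0$.
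\end{hypothesis}

The amplitude of $g$ may be arbitrarily small. The other channels may be correlated and controlled.

\begin{lemma}\label{lR}
Suppose Hypotheses \ref{hS} and \ref{hP} hold. For each neighborhood $O$ of $\delta_{x_*}$ in $\PU$ there is $\alpha>0$ such that
\[
\liminf_{s\to\infty}\ \inf_\gamma\PP^\mu(\pi_s\in O)>\alpha\qquad\text{for every }\mu\in\PU .
\]
\end{lemma}

\begin{proof}
Let $B_a$ be the ball of radius $a$ about $x_*$. Choose $a,\eps>0$ so that, with $f=U\mathbf 1_{B_a^c}$, the bound $\nu(f)\le\eps$ implies $\nu\in O$. Then choose $\beta,a'>0$ with
\[
g\le g(x_*)-2\beta\ \text{ outside }B_{a/2},\qquad g\ge g(x_*)-\beta\ \text{ on }B_{a'} .
\]
For $k>0$ and small $\tau>0$, define the $\mathcal F_s^Y$-measurable variable
\[
\Theta=\exp\Big(\frac k\tau\,\mathsf n\cdot(Y_s-Y_{s-\tau})-kg(x_*)-\frac{k^2}{2\tau}\Big)=e^{k\bar g}\,\mathcal E .
\]
Here $\bar g=\tau^{-1}\int_{s-\tau}^s(g(X_t)-g(x_*))\dd t\le0$, and $\mathcal E$ is the density that gives $W^2$ the drift $k\mathsf n/\tau$ on $[s-\tau,s]$. Thus $\E^\mu\Theta^2\le e^{k^2/\tau}$.

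Since $\sigma^2\mathsf n=0$, this drift leaves the equation for $X$ unchanged. Subtracting it from $Y$ shows that, under $\mathcal E\cdot\PP^\mu$, the signal solves \eqref{sys} for another control. All estimates that are uniform in the control therefore hold under this measure.

By Lemma~\ref{lM}(b), $\E^\mu[U(X_s)\mathbf 1_F]\le C\PP^\mu(F)^{1/2}+o(1)$ as $s\to\infty$, uniformly in events $F$ and controls, with $C$ independent of $\mu$. If $X$ avoids $B_{a/2}$ during $[s-\tau,s]$, then $\bar g\le-2\beta$. The probability that it visits $B_{a/2}$ during this interval and ends outside $B_a$ is at most $C\tau$. Hence
\[
\E^\mu[\Theta\,\pi_s(f)]=\E^\mu[\Theta f(X_s)]\le Ce^{-2k\beta}+C\sqrt\tau+o(1).
\]

Fix $t_0\le1$ so small that $\PP^{\delta_{x_*}}(X_{t_0}\in B_{a'/2})\ge1/2$ under every control. For large $s$, the point $X_{s-\tau-t_0}$ lies in a ball independent of $\mu$ with probability at least $1/2$. By \eqref{dom}, the probability that $X_{s-\tau}\in B_{a'/2}$ is then bounded below. For small $\tau$, the signal then stays in $B_{a'}$ until time $s$ with conditional probability at least $1/2$. Thus $\E^\mu\Theta\ge ce^{-k\beta}$, with $c$ independent of $k,\tau,\mu$.

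Fix $k$ large and then $\tau$ small. For large $s$ we obtain $\E^\mu[\Theta\,\pi_s(f)]\le\frac\eps2\E^\mu\Theta$. Therefore
\[
\tfrac c2e^{-k\beta}\le\E^\mu[\Theta\mathbf 1_{\{\pi_s(f)\le\eps\}}]\le e^{k^2/(2\tau)}\,\PP^\mu(\pi_s\in O)^{1/2}.\qedhere
\]
\end{proof}

\begin{theorem}[Uniqueness and large time]\label{tU}
Under Hypotheses \ref{hC}, \ref{hL}, \ref{hS} and \ref{hP}, any two solutions in the sense of Definition~\ref{dS} differ by a constant. Moreover, $S_T0-\Lambda T$ converges to a solution as $T\to\infty$, uniformly on compact subsets of $\PU$.
\end{theorem}

\begin{proof}
\textbf{Step 1.} (Entire solutions). Call $(f_j)_{j\in\mathbb Z}$ \emph{entire} if it is equicontinuous, $|f_j(\mu)|\le C\mu(U)$, and $f_j=S_sf_{j-s}-\Lambda s$ for all $j$ and all integers $s\ge0$. We show that two entire sequences differ by a constant.

Their difference $\varphi_j$ satisfies
\[
\inf_\gamma\E^\mu\varphi_{j-s}(\pi_s)\le\varphi_j(\mu)\le\sup_\gamma\E^\mu\varphi_{j-s}(\pi_s).
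\]
Letting $s\to\infty$ and using Lemma~\ref{lM}(b) shows that $\varphi$ is bounded. Let $a_+$ and $a_-$ be its supremum and infimum over $(j,\mu)$.

Given $\eps>0$, take a neighborhood $O$ of $\delta_{x_*}$ on which every $\varphi_j$ oscillates by at most $\eps$. Take $\alpha$ from Lemma~\ref{lR}, and choose $(j,\mu)$ with $\varphi_j(\mu)>a_+-\alpha\eps$. For each $s$, some control then has $\E^\mu[a_+-\varphi_{j-s}(\pi_s)]<\alpha\eps$. For large $s$, Lemma~\ref{lR} forces $\varphi_{j-s}(\delta_{x_*})\ge a_+-2\eps$. Thus $\varphi_i(\delta_{x_*})\to a_+$ as $i\to-\infty$. By symmetry it also tends to $a_-$, so $a_+=a_-$.

Constant sequences give the uniqueness assertion.

\textbf{Step 2.} (Compactness of the finite-horizon values). We use the proof of Theorem~\ref{tH}, with $A=N_1$ and $z=0$. Let $H_T$ be the supremum over $T'\le T$ of the best H\"older constants of $\wh v_{T'}$. It is finite by Step 1 of that proof, which also gives a fixed bound for $T'\le N_1$.

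For $N_1<T'\le T$, Step 2 of that proof applies with $\wh v_{T'-t}$ as the terminal function. It bounds the H\"older quotient by $C+H_T/2$ when $\delta\le\delta_0$. When $\delta>\delta_0$, \eqref{vT} bounds the quotient by $C$. Hence $\sup_TH_T<\infty$. Step 5 of that proof now shows that $(v_T)_{T\ge1}$ is equicontinuous.

\textbf{Step 3.} (Convergence). Choose $T_n\to\infty$ such that $v_{T_n+j}$ converges uniformly on compact sets for each $j\in\mathbb Z$. By \eqref{pass}, the limits form an entire sequence. Comparing it with a stationary solution in Step 1 shows that $v_{T_n}$ converges to a solution $w$. Finally, \eqref{pass} with $T=\infty$ gives
\[
\sup_{s\ge0}|v_{T_n+s}(\mu)-w(\mu)|\le\sup_{s\ge0}\sup_\gamma\E^\mu|v_{T_n}-w|(\pi_s)\to0 .
\]
Equicontinuity makes the convergence uniform on compact sets.
\end{proof}

\section{Application to partially observed diffusions}\label{s7}

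Hypotheses \ref{hC} and \ref{hL} remain in force.

\begin{example}[Dissipative drift]
If $x\cdot b(x,\gamma)\le C-c|x|^2$, then It\^o's formula for $\jb x^p$ gives Hypothesis~\ref{hS} with $V=\jb\cdot$. If only $x\cdot b(x,\gamma)\le C-c|x|$, then It\^o's formula for $e^{p\kappa\jb x}$ gives it with $V=e^{\kappa\jb\cdot}$ for small $\kappa$. The second condition allows bounded coefficients, as in \cite{WX}. Theorems \ref{tH}, \ref{tE} and \ref{tC} apply with no further condition on $h$ or $\sigma^2$.
\end{example}

\begin{example}[A saturated actuator]
Write $x=(x',x'')\in\R^q\times\R^{d-q}$, and let $\Gamma$ be the closed unit ball of $\R^q$. Suppose that
\[
b=\big(\gamma+b'(x,\gamma),\ b''(x,\gamma)\big),\qquad h=x'+h_0(x,\gamma),
\]
where $\beta:=\sup|b'|<1$, $x''\cdot b''\le C-c|x''|^2$, and $h_0$ is bounded. Let the cost be coercive, for instance $L(\mu,\gamma)=\mu(|x|^2)+|\gamma|^2$. Any constant unit control sends $X'$ to infinity, so no Lyapunov condition holds for all controls. We check Hypothesis~\ref{hD}.

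Condition (iii) follows from $x\cdot b\le C\jb x$. For (i), take $\Z=\R^q\times\{0\}$ and $\xi=(\xi',0)$, where
\[
\dd\xi'=\dd Y-\xi'\dd t,\qquad\xi_0=z .
\]
The error $e=X-\xi$ has bounded diffusion, and the scalar product of its drift with $e$ is at most $C-c|e|^2$. This gives (i).

For (ii), start $\xi$ at $0$ and use $\gamma^0=-\xi'/\jb{\xi'}$. The process $G=\jb{X'}+\eps\jb e$ has bounded diffusion, and its drift is at most
\[
-(1-\beta)+C\min\{1,\jb e/\jb{X'}\}+\eps(C-c\jb e).
\]
For small $\eps$, this is at most $-(1-\beta)/2$ whenever $G$ is large. Hence $\E^{\delta_x}e^{\kappa G_t}\le C+e^{-ct}e^{\kappa G_0}$ for small $\kappa$. Since $|X|\le CG$ and $G_0\le C\jb x$, Jensen's inequality gives (ii), as in Lemma~\ref{lM}. Thus Theorems \ref{tH} and \ref{tE} apply.
\end{example}

\begin{example}[Nonuniqueness without information]\label{exN}
Let $d=q=1$, $\Gamma=[-2,2]$, $b=\gamma-x$, $\sigma^1=1$ and $\sigma^2=h=0$. Let $L(\mu,\gamma)$ be the distance from the mean of $\mu$ to $\{-1,1\}$. The conditional mean $y$ obeys $\dot y=\gamma-y$.

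Let $w_\pm(\mu)$ be the least total cost of steering the mean to $\pm1$. These functions are continuous with linear growth, and the mean can be held at $\pm1$ at no cost. So $(0,w_+)$ and $(0,w_-)$ are both solutions. Their difference is negative at $\delta_1$ and positive at $\delta_{-1}$. If $h=0$ is replaced by $h(x)=\eps e^{-x^2}$, then Theorem~\ref{tU} gives uniqueness up to a constant for every $\eps>0$.
\end{example}

\section{Conclusion}

For both classes of systems, merging of filters over a bounded time gives regularity of the value function uniformly in the discount. This solves the ergodic HJB equation and the average cost problem without concavity of the cost and without a contraction assumption on the filter.

Three questions remain open. Convergence of the whole discounted family and uniqueness are proved only for stable systems. Hypothesis~\ref{hD}(iii) excludes exponentially unstable dynamics, for which one would also want unbounded controls. Finally, a degenerate $\sigma^1$ would require a substitute for Lemma~\ref{lE}.

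\end{document}
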